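# Phase Transitions in Online Linear Programming with Trending Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Linear Programming when the bid price follows an increasing linear trend with white or random-walk noise. Requested bundles are i.i.d. with a density bounded above and below on a convex body in the positive orthant, and all resources bind. Shen (2022) conjectured that his trend-adaptive algorithm has regret $O(n\log n)$ for such prices. We show that it has regret $\Theta(n^2)$ on his own test inputs, and that the best possible regret has a phase transition in the capacity. It is $\Theta(n\log n)$ below a critical capacity and $\Theta(n^{3/2})$ above it, although the fluid dual is non-degenerate throughout. At the critical capacity the rate depends on the shape of the body, and we determine it for every polytope. For Shen's inputs the critical capacity is $4n/15$ and the critical regret is $\Theta(n^{10/7})$.

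## 1. Introduction

In Online Linear Programming (OLP), a seller holds a stock $b\in\mathbb R^m_+$ and meets $n$ customers in turn. Customer $t$ offers a price $r_t$ for a bundle $a_t$. The seller must fix $x_t$ before seeing later customers, and aims to

$$\text{maximize }\sum_{t=1}^n r_tx_t\quad\text{subject to}\quad\sum_{t=1}^n a_tx_t\le b,\qquad 0\le x_t\le1 .$$

The regret $\Delta_n(\pi)$ of a policy $\pi$ is its expected shortfall from the offline optimum. We write $\Delta_n^*$ for the infimum over all policies, including those that know the input distribution.

For non-degenerate i.i.d. inputs with continuous prices, Li and Ye [10] obtained regret $O(\log n\log\log n)$. Bray [4], extending Lueker [11], proved that $\Theta(\log n)$ is optimal. Shen [14] carried two of the algorithms of [10] over to regenerative prices, and then turned to prices that grow linearly in $t$. Such prices have size $n$, so the analogue of logarithmic regret is $n\log n$. His Conjecture 6.1 asserts this rate for his Algorithm 5, under unspecified regularity conditions. He suggests $O(n^{3/2})$ as a weaker alternative.

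Known results on non-stationary inputs do not determine the best rate here. After rescaling, the square-root guarantee of Jiang, Li and Zhang [8] corresponds to $n^{3/2}$. Xu, Shen, Glynn, Ye and Jaillet [16] prove $O(\log^2 n)$ for bounded prices whose conditional density is bounded below in every period; see also [6]. A rescaled trending price is nearly deterministic, so that assumption fails.

This paper determines what is achievable. Let $K$ be the support of the bundles. Let $p$ be the fluid dual price, in units where the final trend price is $1$, and put

$$h=\max_{a\in K}a\cdot p,\qquad h_0=\min_{a\in K}a\cdot p .$$

When $h>1$, the fluid solution still rejects some orders at the deadline. When $h<1$, it accepts every order in a final stretch of the horizon.

In Section Two we state the assumptions and define the *type* $(\nu,\omega)$ of $K$, which describes its shape near the costliest bundles. Sections Three and Four prove the lower and upper bounds in our first main result.

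**Theorem 1.1** (Phase Transition). *Under Assumptions 2.1–2.3:*

*(a) If $h>1$, then $\Delta_n^*=\Theta(n\log n)$.*

*(b) If $h<1$, then $\Delta_n^*=\Theta(n^{3/2})$.*

*(c) Suppose $h=1$ and $K$ has type $(\nu,\omega)$, and put $\gamma=\frac{\nu+2\omega-1}{2\nu+2\omega+1}$. If $\gamma=0$, then $\Delta_n^*=\Theta(n\log^2n)$. If $\gamma>0$, then*

$$c\,n^{1+\gamma}\le\Delta_n^*\le C\,n^{1+\gamma}(\log n)^{1-\gamma}.$$

For polytopes there is no logarithmic gap. If $a\cdot p$ is maximized on a facet, then $\gamma=0$. Otherwise we can follow the regret through the whole transition. For $k\ge2$, put $\varepsilon_n=n^{-1/(2k+1)}$ and

$$\Psi_{n,k}(g)=\begin{cases}g^{-k}\,\bigl(1+\log(g/\varepsilon_n)\bigr),&g\ge\varepsilon_n,\\ n^{k/(2k+1)},&|g|\le\varepsilon_n,\\ \sqrt{n|g|},&g\le-\varepsilon_n.\end{cases}$$

**Theorem 1.2** (Regret Through the Transition). *Under Assumptions 2.1–2.3, suppose $K$ is a polytope and $a\cdot p$ is maximized on a face of codimension $\nu\ge2$. Then*

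$$\Delta_n^*\asymp n\,\Psi_{n,\nu+1}(h-1),$$

*uniformly for $p$ in a compact segment of a ray from the origin on which Assumption 2.3 holds. In particular, $\Delta_n^*=\Theta\bigl(n^{1+\frac{\nu+1}{2\nu+3}}\bigr)$ at $h=1$. Given $K$, $\nu$ and a sufficiently small tuning constant, Algorithm 2 attains this order without knowing the bundle density or the price distribution.*

Behind this theorem is a formula that does not need a linear trend. For a finite nonnegative sequence $\lambda=(\lambda_t)$, define

$$\Lambda_t=\sum_{j>t}\lambda_j,\qquad G(\lambda)=\min_{\rho>0}\Big\{\rho+\sum_t\frac1{\rho+\Lambda_t}\Big\}.$$

**Theorem 1.3** (General Price Paths). *Let Assumption 2.1 hold with $K$ a polytope. Fix $p\in(0,\infty)^m$ such that $a\cdot p$ is maximized on a face of codimension $\nu\ge2$, and fix $c_*,C_*>0$. Let the prices be any known numbers $u_t\in[h_0+c_*,C_*]$, and let $b=\sum_t\mathbb E[a\mathbf 1\{a\cdot p<u_t\}]$. Put $\lambda_t=((h-u_t)^+)^{\nu+1}$. If $\sum_t\lambda_t\ge c_*n$, then*

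$$1+\Delta_n^*\asymp G(\lambda),$$

*with constants independent of $n$ and of the price path.*

In Section Five we return to the two inputs on which the conjecture was based.

**Theorem 1.4** (Shen's Test Inputs). *Consider Random Input IV or V of [14], with capacity $d_0n$ for each of the two resources. Then*

$$\Delta_n^*=\begin{cases}\Theta(n\log n),&0<d_0<4/15,\\ \Theta(n^{10/7}),&d_0=4/15,\\ \Theta(n^{3/2}),&4/15<d_0<1.\end{cases}$$

*At the value $d_0=1/4$ used in [14], Shen's Algorithm 5 has regret $\Theta(n^2)$ for every choice of its update ratio.*

The closest earlier lower bounds are of two kinds. Zhu, Liu, Wang and Wang [19] prove a square-root bound when customer types stop arriving at different times, and the lower bound in Theorem 1.1(b) has a similar cause. For i.i.d. inputs, thin mass at the acceptance threshold forces polynomial regret (Besbes, Kanoria and Kumar [3]; Zhang [17]), and a gap in the support forces $\log^2n$ regret (Zhang [18]). In particular, [17] finds an exponent $1/4$ produced by a corner of the support at a critical capacity.

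In those i.i.d. examples the fluid problem itself degenerates. Here the fluid dual grows quadratically around a unique positive minimizer in all three regimes. The critical exponents instead measure how quickly the seller loses the ability to *rebalance resources against each other* as the deadline approaches. With a single resource, the critical regret is only $\Theta(n\log^2n)$.

Section Six lists open problems. The longer proofs are in the Appendices.

## 2. Trending Inputs and Dual Curvature

### 2.1. Background

**Assumption 2.1** (Bundles). The $a_t$ are i.i.d. and supported on a compact convex set $K\subset(0,\infty)^m$ with nonempty interior. Their density on $K$ lies between two positive constants.

**Assumption 2.2** (Prices). We have $r_t=\alpha+\beta t+e_t$ with $\beta>0$. The process $(e_t)$ is independent of the bundles, $\mathbb Ee_t=0$, and $\mathbb Ee_t^2\le\sigma^2t$.

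**Assumption 2.3** (Binding Capacity). We have $b=nd$, where $d=\mathbb E[a(1-a\cdot p)^+]$ for some $p\in(0,\infty)^m$ with $h_0<1$.

Assumption 2.2 covers both white noise and random walks. Assumption 2.3 says that $d>0$ and that the fluid dual

$$F(z)=d\cdot z+\int_0^1\mathbb E(u-a\cdot z)^+\,du$$

has a minimizer $p$ with positive coordinates.

Constants $c,C>0$ depend only on the fixed model and tuning parameters. All asymptotic statements are for sufficiently large $n$. The constants in the proof of Theorem 1.2 are uniform on the segments described there, because moving $p$ along a ray only rescales the geometry.

We treat two settings together. In the *trend setting*, Assumptions 2.1–2.3 hold, $u_t=t/n$, and $\bar u=\frac12(h_0+\min\{1,h\})$. The *path setting* is that of Theorem 1.3. In both, put

$$x_t^*=\mathbf 1\{a_t\cdot p<u_t\},\qquad v_t=\mathbb E[a_tx_t^*],\qquad \ell_t(x)=(u_t-a_t\cdot p)(x_t^*-x)\ge0 .$$

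Then $|b-\sum_tv_t|\le C$. In the trend setting this is the error of a monotone Riemann sum.

Let $b_t=b-\sum_{j\le t}a_jx_j$ and $L=b\cdot p+\sum_t\mathbb E(u_t-a\cdot p)^+$. Define

$$\operatorname{Loss}(\pi):=L-\mathbb E\sum_tu_tx_t=\mathbb E\Big[\sum_t\ell_t(x_t)+p\cdot b_n\Big],\tag{2.1}$$

and let $\Gamma_n=\inf_\pi\operatorname{Loss}(\pi)$.

### 2.2. Curvature of the Dual

The second-order effect of moving the dual price from $p$ to $p+q$ is

$$B_u(a,q)=(u-a\cdot(p+q))^+-(u-a\cdot p)^++(a\cdot q)\mathbf 1\{a\cdot p<u\}.$$

Let $D_u(q)=\mathbb EB_u(a,q)$. Both functions are convex in $q$. Since $a\cdot p$ has a bounded density,

$$0\le B_u(a,q)\le|a\cdot q|\,\mathbf 1\{|u-a\cdot p|\le|a\cdot q|\},\qquad D_u(q)\le C|q|^2.\tag{2.2}$$

Direct substitution shows that the decision $x=\mathbf 1\{a_t\cdot(p+q)<u_t\}$ satisfies

$$\mathbb E\big[\ell_t(x)+q\cdot(a_tx-v_t)\big]=-D_{u_t}(q).\tag{2.3}$$

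Call $y(a)=h-a\cdot p$ the *depth* of a bundle. Let $S_y=\{a\in K:y(a)=y\}$, and put

$$A(y)=\operatorname{vol}_{m-1}(S_y),\qquad w(y)=\min_{|\theta|=1}\max_{a\in S_y}|\theta\cdot a| .$$

When $m=1$, a point has volume $1$.

**Definition 2.4.** The body $K$ has *type* $(\nu,\omega)$ if $A(y)\asymp y^{\nu-1}$ and $w(y)\asymp y^\omega$ as $y\downarrow0$. We then write $\kappa=\nu+2\omega-1$.

Necessarily $\nu\ge1$ and, by the next proposition, $0\le\omega\le1$. The main examples are as follows.

| Set on which $a\cdot p$ is maximal | Type | Exponent $\gamma$ |
|---|---|---|
| Facet of a polytope, including $m=1$ | $(1,0)$ | $0$ |
| Face of codimension $\nu\ge2$ of a polytope | $(\nu,1)$ | $\frac{\nu+1}{2\nu+3}$ |
| Point of an ellipsoid, $m\ge2$ | $(\frac{m+1}2,\frac12)$ | $\frac{m+1}{2m+6}$ |

**Proposition 2.5** (Curvature). *Let Assumption 2.1 hold and fix $c_*>0$. In (a) and (b), let $h_0+c_*\le u<h$ and $y=h-u$.*

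*(a) We have $A(y)\ge cy^{m-1}$ and $w(y)\ge cy$. For every $q$,*

$$D_u(q)\ge cA(y)\min\{w(y)^2|q|^2,\ y\,w(y)|q|\}.$$

*(b) For $q$ in any fixed bounded set, $D_u(q)\ge cy^k|q|^2$ with $k=m+1$. For a polytope whose maximizing face has codimension $\nu$, this also holds with $k=\nu+1$.*

*(c) For such a polytope with $\nu\ge2$, there are a unit vector $\theta$ and $R>0$ such that*

$$D_u(z\theta)\le C((h-u)^+)^{\nu+1}z^2\qquad\text{for all }u\text{ and all }|z|\le R .$$

By (b), on bounded sets of $q$,

$$\sum_tD_{u_t}(q)\ge cn|q|^2,\qquad F(p+q)-F(p)=\int_0^1D_u(q)\,du\ge c|q|^2.\tag{2.4}$$

The first inequality holds in both settings, and the second concerns the trend setting. Thus the total curvature is large for every value of $h$. This lets us replace regret by loss.

**Proposition 2.6** (Reduction). *In the path setting, $\operatorname{Loss}(\pi)-C\le\Delta_n(\pi)\le\operatorname{Loss}(\pi)$. In the trend setting, every policy satisfies*

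$$\Delta_n(\pi)\ge\beta n\big(\tfrac12\operatorname{Loss}(\pi)-C\big),$$

*and every policy that ignores the observed prices satisfies $\Delta_n(\pi)\le\beta n(\operatorname{Loss}(\pi)+C)$.*

## 3. Regret Lower Bounds

Let $\mathcal F_0$ contain the entire price path and the policy's randomization, and let $\mathcal F_t=\sigma(\mathcal F_0,a_1,\dots,a_t)$. We allow any adapted policy. The lower bounds therefore hold even for a seller who is told all prices in advance.

Our tool is weak duality with a martingale in place of a constant dual price. The principle is known; see Akan and Ata [1] and Brown, Smith and Sun [5]. Our contribution is the choice of martingales.

**Proposition 3.1** (Martingale Dual Prices). *If $Q_t$ is a bounded martingale with $Q_0=0$ and $p+Q_n\ge0$, then*

$$\Gamma_n\ge\sum_t\mathbb E\big[Q_t\cdot a_tx_t^*-B_{u_t}(a_t,Q_t)\big].$$

*Proof.* Feasibility gives

$$\sum_tu_tx_t\le(p+Q_n)\cdot b+\sum_t(u_t-a_t\cdot(p+Q_n))x_t .$$

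After taking expectations, we may replace $Q_n$ by $Q_t$ in the $t$-th summand. That summand is then at most $\mathbb E(u_t-a_t\cdot(p+Q_t))^+$. Subtract the resulting bound from $L$. ∎

Correlating $Q_t$ with consumption produces a first-order gain. Its cost is the curvature in all later periods, so we move the price in a direction where little curvature remains.

**Proposition 3.2** (A Flat Direction). *Suppose $u_t\ge h_0+c_*$ for $t\ge t_0$. Let $\theta$ be a unit vector and $0<R\le\min_ip_i$. Suppose the nonnegative numbers $\lambda_t,\eta_t$, for $t\ge t_0$, satisfy*

$$D_{u_t}(z\theta)\le C\lambda_tz^2\ \ (|z|\le R),\qquad\sum_t\eta_t^2\le R^2,\qquad\eta_t(\lambda_t+\Lambda_t)\le C .$$

*Then $\Gamma_n\ge c\sum_t\eta_t$, where $c$ does not depend on $R$ or $\theta$.*

**Theorem 3.3** (Lower Bounds). *Statements (a)–(c) concern the trend setting, and (d) concerns either setting.*

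*(a) Always $\Gamma_n\ge c\log n$. If $h<1$, then $\Gamma_n\ge c\sqrt n$.*

*(b) If $h=1$ and $K$ has type $(\nu,\omega)$, then $\Gamma_n\ge cn^\gamma$.*

*(c) If $h=1$, then $\Gamma_n\ge c\log^2n$ for every $K$.*

*(d) Let $K$ be a polytope with $\nu\ge2$, and suppose $u_t\ge h_0+c_*$ for $t\ge t_0$. Then $\Gamma_n\ge c\,G((\lambda_t)_{t\ge t_0})$, where $\lambda_t=((h-u_t)^+)^{\nu+1}$.*

Part (c) needs a different martingale, one that usually drifts slightly upward and occasionally falls far.

## 4. Regret Analysis for Algorithms

Each algorithm below computes tentative decisions $x_t\in\{0,1\}$ and a tentative inventory $b_t$, which may become negative. The actual policy follows these decisions until the first infeasible one and rejects everything from then on.

Every accepted order uses at least a fixed positive amount of each resource. Hence at most $1+C|b_n|$ tentative acceptances are lost. By (2.1), in terms of the tentative quantities,

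$$\operatorname{Loss}\le\mathbb E\sum_t\ell_t(x_t)+C\,\mathbb E|b_n|+C.\tag{4.1}$$

### 4.1. When the Distribution Is Known

The first algorithm raises the dual price in proportion to the projected shortage. Its gain is the reciprocal of the remaining curvature, up to regularization. This is the step-size rule of Bartlett, Hazan and Rakhlin [2] reversed in time, and the analysis is a drift-plus-penalty argument [13]. For i.i.d. OLP, Lyu [12] also uses steps that increase near the deadline.

> **Algorithm 1 (Curvature Feedback).**
>
> 1. Input: an integer $N$, estimates $\hat p$ and $\hat v_t$, and a sequence $\lambda\ge0$.
> 2. Let $\rho$ attain $G(\lambda)$, and set $\mu_t=\frac{n+t}{2n}(\rho+\Lambda_t)$.
> 3. Reject the first $N$ orders.
> 4. For $t>N$, let $W_{t-1}=\sum_{j\ge t}\hat v_j-b_{t-1}$. Let $q_t$ be the projection of $W_{t-1}/\mu_t$ onto the unit ball. Set $x_t=\mathbf 1\{a_t\cdot(\hat p+q_t)<u_t\}$.

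**Proposition 4.1.** *In either setting, suppose $N\le n/2$ and $u_t\le h_0$ for $t\le N$. Suppose the inputs are deterministic and, for some $\zeta\in[n^{-1/2},\frac12]$,*

$$|\hat p-p|\le\zeta,\qquad|\hat v_t-v_t|\le\zeta,\qquad D_{u_t}(q)\ge\lambda_t|q|^2\ \ (|q|\le2).$$

*Then Algorithm 1 has loss at most $Cn\zeta^2G(\lambda)$.*

For a linear trend, $G$ can be evaluated.

**Lemma 4.2.** *Let $k\ge2$, $-1<g\le C$, and $0\le u'\le\min\{1,1+g\}-c$. Put*

$$\lambda_t=((1+g-t/n)^+)^k\,\mathbf 1\{t/n\ge u'\}.$$

*Then $G(\lambda)\asymp\Psi_{n,k}(g)$. The same holds if the periods with $t/n<u'$ are deleted.*

### 4.2. Learning Algorithm

Under an increasing trend, the fluid solution rejects all early orders. These orders provide a free sample.

> **Algorithm 2 (Learning with Curvature Feedback).**
>
> 1. Input: $n$, $d$, $K$, an exponent $k$, and a constant $c_0>0$.
> 2. Let $\hat{\mathbb E}$ be the empirical mean over the first $N=\lfloor c_0n\rfloor$ bundles.
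> 3. Let $\hat p$ minimize $\hat F(z)=d\cdot z+\int_0^1\hat{\mathbb E}(u-a\cdot z)^+du$ over $z\ge0$. Set $\hat v_t=\hat{\mathbb E}[a\mathbf 1\{a\cdot\hat p<u_t\}]$.
> 4. Set $\hat h=\max_Ka\cdot\hat p-\varepsilon_n$ and $\hat u=\frac12(\min_Ka\cdot\hat p+\min\{1,\hat h\})$.
> 5. Run Algorithm 1 with $\lambda_t=c_0((\hat h-u_t)^+)^k\mathbf 1\{u_t\ge\hat u\}$.

**Theorem 4.3.** *In the trend setting, let $k$ be an exponent allowed by Proposition 2.5(b), and let $c_0$ be a sufficiently small constant. Then Algorithm 2 has loss at most $C\,\Psi_{n,k}(h-1)$.*

### 4.3. Conservative Algorithm

At $h=1$, a late surplus is hard to spend because almost every order is already being accepted. The next algorithm plans to reject slightly more orders near the deadline, so that it can later correct in both directions. Safety margins of this kind appear in [3, 9]. Spreading each fluctuation over the remaining periods follows Jasin [7].

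Let $h=1$ and let $K$ have type $(\nu,\omega)$. By Proposition 2.5(a), there is $c_1>0$ such that

$$D_{1-Y}(q)\ge c_1\min\{Y^\kappa|q|^2,\ Y^{\nu+\omega}|q|\}\qquad(0<Y\le1-\bar u).\tag{4.2}$$

Write $s=n-t+1$, $S=\lfloor(1-\bar u)n\rfloor$ and $t_0=n-S$. For $t>t_0$, put

$$z_s=\Big(\frac{C_0\log(s+1)}s\Big)^{\frac1{2\nu+2\omega}},\qquad Y_t=\max\{1-u_t,\ \min\{z_s,1-\bar u\}\}.$$

Let $\tilde v_t=\mathbb E[a\mathbf 1\{a\cdot p<1-Y_t\}]$ and $H=\sum_{t>t_0}(v_t-\tilde v_t)$. Split $H$ into equal parts $H_t$ over the periods with $S/2<s\le S$, and let $H_t=0$ elsewhere.

> **Algorithm 3 (Conservative Feedback, Known Distribution).**
>
> 1. Use $x_t^*$ for $t\le t_0$. Set $M_{t_0}=(\sum_{j>t_0}v_j-b_{t_0})/S$.
> 2. For $t>t_0$, put $\delta_t=M_{t-1}-H_t$. If $|\delta_t|\le\frac12c_1Y_t^{\nu+\omega}$, let $q_t$ minimize $D_{1-Y_t}(q)-\delta_t\cdot q$. Otherwise call the period *failed* and set $q_t=0$.
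> 3. Set $x_t=\mathbf 1\{a_t\cdot(p+q_t)<1-Y_t\}$ and $\xi_t=a_tx_t-\mathbb E[a_tx_t\mid\mathcal F_{t-1}]$.
> 4. If $s>1$, set $M_t=M_{t-1}+\xi_t/(s-1)$.

**Theorem 4.4.** *In the trend setting, let $h=1$, let $K$ have type $(\nu,\omega)$, and let $C_0$ be a sufficiently large constant. Algorithm 3 has loss $O(\log^2n)$ if $\gamma=0$, and $O(n^\gamma(\log n)^{1-\gamma})$ if $\gamma>0$.*

### 4.4. Proofs of Theorems 1.1–1.3

Algorithms 2 and 3 ignore the observed prices, so Proposition 2.6 converts all the loss bounds above into regret bounds.

For Theorem 1.1(a) and (b), combine Theorem 3.3(a) with Theorem 4.3 for $k=m+1$. For Theorem 1.1(c), combine Theorem 3.3(b) and (c) with Theorem 4.4.

For Theorem 1.2, apply Theorem 3.3(d) to the periods with $u_t\ge\bar u$, and evaluate $G$ by Lemma 4.2. The upper bound is Theorem 4.3 with $k=\nu+1$. The additive constants in Proposition 2.6 are absorbed, since $\Psi_{n,k}(g)\to\infty$ uniformly for bounded $g$.

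For Theorem 1.3, the lower bound on $\Gamma_n$ is Theorem 3.3(d). For the upper bound, use Proposition 4.1 with $N=0$, exact inputs, $\zeta=n^{-1/2}$, and the sequence $c\lambda$ supplied by Proposition 2.5(b). Note that $G(c\lambda)\le G(\lambda)/c$ for $c\le1$. Finally, $\Delta_n^*\ge0$ and $G\ge2$ give $1+\Delta_n^*\asymp G(\lambda)$. ∎

## 5. The Two Test Inputs

In Random Inputs IV and V of [14], the bundles are uniform on $K=[0.6,1.4]^2$. The price is either a random walk with drift $0.2$, or $1+0.2t$ plus white noise. Assumptions 2.1 and 2.2 hold.

Let $\bar a$ be the average of the two coordinates of $a$, so that $\mathbb E\bar a=1$ and $\mathbb E\bar a^2=77/75$. By symmetry, Assumption 2.3 holds with $p=(z/2,z/2)$, where

$$d_0=\mathbb E[\bar a(1-z\bar a)^+]=1-\tfrac{77}{75}z+\mathbb E[\bar a(z\bar a-1)^+].\tag{5.1}$$

This expression decreases strictly from $1$ to $0$ as $z$ runs from $0$ to $5/3$. Since $h=1.4z$, the critical point is $z=5/7$. There

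$$d_0=1-\tfrac{77}{75}\cdot\tfrac57=\tfrac4{15}.$$

The maximizing face is the vertex $(1.4,1.4)$, so $\nu=2$ and $\gamma=3/7$. Theorems 1.1 and 1.2 now give the first part of Theorem 1.4.

The simulated capacity $1/4$ lies just below $4/15$. The conjectured order $n\log n$ is therefore optimal at that capacity, but no policy attains it after a seven percent increase in stock.

Shen's Algorithm 5 fails even at $d_0=1/4$, for a separate reason. It replaces every future bundle by the sample mean. This discards the factor $77/75$ in (5.1) and leaves a constant bias in the normalized dual price. Appendix A.9 proves that the resulting regret is quadratic. Thus the conjecture and its $O(n^{3/2})$ variant are false under any regularity conditions that admit either test input.

## 6. Open Problems

For curved bodies at the critical capacity, Theorem 1.1(c) determines the exponent but leaves a factor $(\log n)^{1-\gamma}$. We do not know which bodies require a logarithmic correction.

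Algorithm 2 uses $K$ and a tuning constant. It would be useful to attain the same rates without this information. We have also not treated non-binding resources or the dependence of the constants on $m$.

## A. Appendices

We use one standard empirical-process estimate.

**Lemma A.1.** *For independent bundles in $K$ and deterministic numbers $c_1,\dots,c_N$,*

$$\mathbb E\sup_{z\in\mathbb R^m,\,u\in\mathbb R}\Big|\sum_{t\le N}\big(a_t\mathbf 1\{a_t\cdot z<u+c_t\}-\mathbb E[a_t\mathbf 1\{a_t\cdot z<u+c_t\}]\big)\Big|^4\le CN^2 .$$

This is the maximal inequality for bounded VC classes, applied coordinatewise to halfspaces and the points $(a_t,c_t)$; see [15, Theorems 2.6.7 and 2.14.1]. Its proof by symmetrization and chaining requires only independence.

### A.1. Proof of Proposition 2.5

**(a)** Choose $a^+,a^-\in K$ with $a^+\cdot p=h$ and $a^-\cdot p=h_0$. The body $K$ contains the convex hull of these points and a ball. Hence $S_y$ contains an $(m-1)$-dimensional ball of radius $cy$, with some center $a^\circ$. This gives $A(y)\ge cy^{m-1}$.

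For a unit vector $\theta$, let $M=\max_{S_y}|\theta\cdot a|$, and let $\theta_\perp$ be the component of $\theta$ orthogonal to $p$. Since $a^\circ\cdot p\ge h_0>0$, we have $|\theta\cdot a^\circ|+|\theta_\perp|\ge c$. Therefore

$$M\ge|\theta\cdot a^\circ|+cy|\theta_\perp|\ge c'y,$$

which proves $w(y)\ge c'y$. Moving toward $a^-$ shows that every point of depth at most $y$ lies within $Cy$ of $S_y$. Consequently

$$\max_{a\in K:\ y(a)\le y}|\theta\cdot a|\le M+Cy\le C'M.\tag{A.1}$$

Now let $q=|q|\theta$. Choose $a'\in S_y$ with $|\theta\cdot a'|=M$, and put $T=\frac34a'+\frac14S_y\subset S_y$. On $T$, the function $\theta\cdot a$ has constant sign and absolute value at least $M/2$.

For $0<r\le c_2y$, contract $T$ toward $a^-$ into $S_{y+r}$, or toward $a^+$ into $S_{y-r}$. The first map changes $\theta\cdot a$ by at most $Cr$. By (A.1), the second changes it by at most $CMr/y$. For small $c_2$, each image therefore has volume at least $cA(y)$. On each image, $\theta\cdot a$ keeps its sign and has absolute value at least $w(y)/4$.

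Use the image in $S_{y+r}$ if the sign is positive, and the image in $S_{y-r}$ otherwise. On that set, $B_u(a,q)=(|a\cdot q|-r)^+$. Hence

$$D_u(q)\ge cA(y)\int_0^{c_2y}\big(\tfrac14w(y)|q|-r\big)^+dr,$$

which proves (a).

**(b)** For bounded $q$, part (a) gives $D_u(q)\ge cA(y)y^2|q|^2$. This proves the claim with $k=m+1$.

For a polytope, let $y_1$ be half the smallest positive depth of a vertex. For $y\le y_1$,

$$S_y=(1-y/y_1)S_0+(y/y_1)S_{y_1}.$$

Here $S_0$ has dimension $m-\nu$ and $S_{y_1}$ has dimension $m-1$. Thus $A(y)\asymp y^{\nu-1}$, which proves the claim with $k=\nu+1$. If $\nu=1$, these slices contain balls of fixed radius, so $w(y)\asymp1$.

**(c)** The linear span of $S_0$ has dimension $m-\nu+1<m$. Choose a unit vector $\theta$ orthogonal to it. Then $|\theta\cdot a|\le C_2\,y(a)$ at every vertex, and hence on $K$. In particular $w(y)\asymp y$.

Let $|z|\le1/(2C_2)$ and $y=h-u$. By (2.2), $B_u(a,z\theta)\ne0$ requires

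$$|y(a)-y|\le C_2|z|\,y(a)\le y(a)/2 .$$

This forces $y\ge0$ and $y(a)\le2y$. Both $|y(a)-y|$ and $B_u$ are then at most $2C_2|z|y$. The probability of this event is at most $Cy^{\nu-1}\cdot|z|y$, which proves (c). ∎

### A.2. Proof of Proposition 2.6

Let $V$ be the offline value with prices $u_t$. By LP duality, $V=\min_{z\ge0}J(z)$, where

$$J(z)=b\cdot z+\sum_t(u_t-a_t\cdot z)^+ .$$

Minimizers lie in a fixed bounded set, because $J(0)\le Cn$ and every coordinate of $b$ is at least $cn$.

Let $X$ be the supremum in Lemma A.1 with $N=n$ and $c_t=u_t$. The function $J-\mathbb EJ$ is $X$-Lipschitz. By (2.4), on the bounded set,

$$J(p+q)-J(p)\ge cn|q|^2-(X+C)|q|\ge-C(X+C)^2/n .$$

Since $\mathbb EJ(p)=L$, we obtain $L-C\le\mathbb EV\le L$. This proves the claim in the path setting.

In the trend setting, write $r_t=\beta n(u_t+\tilde e_t)$. Then $\sum_t|\mathbb E\tilde e_t|\le C$ and $\sum_t\mathbb E\tilde e_t^2\le C$. For decisions independent of the noise, the expected revenue is therefore $\beta n(\mathbb E\sum_tu_tx_t+O(1))$. In particular, the expected offline revenue is at least $\beta n(L-C)$.

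For arbitrary feasible decisions, online or offline,

$$\tilde e_t(x_t-x_t^*)\le\tfrac12\ell_t(x_t)+|\tilde e_t|\,\mathbf 1\{|u_t-a_t\cdot p|\le2|\tilde e_t|\}.$$

The last term has expectation at most $C\mathbb E\tilde e_t^2$. By (2.1), the expected revenue is thus at most $\beta n(L-\frac12\operatorname{Loss}+C)$. In particular, the expected offline revenue is at most $\beta n(L+C)$. Both remaining claims follow. ∎

### A.3. Proof of Proposition 3.2

Put $\xi_t=\theta\cdot(a_tx_t^*-v_t)$, so that $|\xi_t|\le C_1$. For $t\ge t_0$, the set of bundles with $x_t^*=1$ contains a ball of fixed radius. Hence $\operatorname{Var}\xi_t\ge c$, uniformly in $\theta$.

Fix $0<\tau\le1/(4C_1)$. Let $M_t=0$ for $t<t_0$, and afterwards let

$$M_t=M_{t-1}+\tau\eta_t\xi_t\,\mathbf 1\{|M_{t-1}|\le R/2\}.$$

Then $|M_t|\le3R/4$, so $Q_t=M_t\theta$ is allowed in Proposition 3.1. Also,

$$\mathbb EM_t^2\le C_1^2\tau^2\sum_{j\le t}\eta_j^2\le R^2/16 .$$

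By Chebyshev's inequality the indicator equals $1$ with probability at least $3/4$. Therefore

$$\mathbb E[Q_t\cdot a_tx_t^*]=\mathbb E[M_t\xi_t]\ge c\tau\eta_t .$$

The value $M_t$ lies between the two $\mathcal F_{t-1}$-measurable numbers $M_{t-1}\pm C_1\tau\eta_t\in[-R,R]$. By convexity and nonnegativity, $B_{u_t}(a_t,M_t\theta)$ is at most the sum of its values at these two points. Hence

$$\mathbb EB_{u_t}(a_t,Q_t)\le C\tau^2\lambda_t\sum_{j\le t}\eta_j^2 .$$

Summing over $t$ gives

$$\Gamma_n\ge c\tau\sum_t\eta_t-C\tau^2\sum_t\eta_t^2(\lambda_t+\Lambda_t)\ge(c\tau-C'\tau^2)\sum_t\eta_t .$$

Choose $\tau$ to be a sufficiently small constant. ∎

### A.4. Proof of Theorem 3.3

**(a)** On the periods with $u_t\ge\bar u$, take any $\theta$, $R=\min_ip_i$, $\lambda_t=1$ and $\eta_t=R/(2(n-t+1))$. By (2.2), Proposition 3.2 gives $\Gamma_n\ge c\log n$.

If $h<1$, use the periods with $u_t\ge(1+h)/2$. There $D_{u_t}$ vanishes on a ball of fixed radius $R$. Take $\lambda_t=0$ and $\eta_t=R/\sqrt n$.

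**(b)** Put $\varepsilon=n^{-1/(2\nu+2\omega+1)}$ and use the last $S=\lfloor n\varepsilon\rfloor$ periods. In these periods, $0\le1-u_t\le\varepsilon$.

Let $\theta$ attain $w(\varepsilon)$. By (A.1), $|\theta\cdot a|\le C\varepsilon^\omega$ at depths up to $\varepsilon$. For a deeper point $a$, apply this bound to $a^+$ and to the point of depth $\varepsilon$ on the segment $[a^+,a]$. We obtain

$$|\theta\cdot a|\le C\varepsilon^{\omega-1}\max\{\varepsilon,y(a)\}\qquad(a\in K).$$

Take $R=c_3\varepsilon^{1-\omega}$ with $c_3$ small, and let $|z|\le R$. By (2.2), $B_{u_t}(a,z\theta)\ne0$ requires

$$|y(a)-(1-u_t)|\le\tfrac12\max\{\varepsilon,y(a)\},$$

and so $y(a)\le2\varepsilon$. Then both $B_{u_t}$ and $|y(a)-(1-u_t)|$ are at most $C|z|\varepsilon^\omega$. The density of $y(a)$ on $[0,2\varepsilon]$ is at most $C\varepsilon^{\nu-1}$. Hence $D_{u_t}(z\theta)\le C\varepsilon^\kappa z^2$.

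Take $\lambda_t=\varepsilon^\kappa$ and $\eta_t=R/\sqrt S$. Since $R\sqrt S\asymp\varepsilon^{-\kappa}$, the hypotheses of Proposition 3.2 hold. It gives $\Gamma_n\ge c\varepsilon^{-\kappa}=cn^\gamma$.

**(c)** Put $\xi_t=p\cdot(a_tx_t^*-v_t)$. Since $h=1$, we have $|\xi_t|\le1$. In the last $\sqrt n$ periods, $\operatorname{Var}\xi_t\ge c$ as before.

For each power of two $s\in[256,\sqrt n/2]$, define

$$I_s=\{t:s\le n-t<2s\},\qquad\eta_s=\sqrt{\log s/(8s)} .$$

Let $Z^s$ start at $1$, stay constant outside $I_s$, and evolve on $I_s$ by

$$Z_t^s=Z_{t-1}^s\big(1-\eta_s\xi_t\mathbf 1\{Z_{t-1}^s\le s^{1/4}\}\big).$$

This is a martingale with $0\le Z^s_t\le2s^{1/4}$ and $\mathbb E(Z_t^s)^2\le(1+\eta_s^2)^s\le s^{1/8}$. It follows that

$$\mathbb E\big[Z_t^s\mathbf 1\{Z_t^s\le s^{1/4}\}\big]\ge1-s^{-1/8}\ge\tfrac12.\tag{A.2}$$

Set $M_t=\tau\sum_s\eta_s(1-Z_t^s)$ and $Q_t=M_tp$. The sum of $\eta_ss^{1/4}$ over all powers of two converges. Thus $|M_t|\le1$ for a small constant $\tau$, and Proposition 3.1 applies.

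For $t\in I_s$, inequality (A.2) gives $\mathbb E[Q_t\cdot a_tx_t^*]\ge c\tau\eta_s^2$. Only blocks with $s'\ge s$ have started by time $t$, so

$$M_t\le\tau\sum_{s'\ge s}\eta_{s'}\le C\tau\eta_s .$$

If $M_t\ge0$, convexity gives $B_{u_t}(a_t,Q_t)\le B_{u_t}(a_t,C\tau\eta_sp)$. If $M_t<0$, then $B_{u_t}(a_t,Q_t)\le\mathbf 1\{a_t\cdot p\ge u_t\}$. By (2.2),

$$\mathbb EB_{u_t}(a_t,Q_t)\le C\tau^2\eta_s^2+Cn^{-1/2}.$$

The last $256$ periods contribute $O(1)$. For small $\tau$, we conclude that

$$\Gamma_n\ge c\sum_ss\eta_s^2-C\ge c'\log^2n .$$

**(d)** Take $\theta$ and $R$ from Proposition 2.5(c), reducing $R$ if necessary. The minimizer $\rho$ in $G$ satisfies $\sum_t(\rho+\Lambda_t)^{-2}=1$. Since $\Lambda_n=0$, this implies $\rho\ge1$. It also implies $\rho\le\sum_t(\rho+\Lambda_t)^{-1}$.

The $\lambda_t$ are bounded. Hence $\eta_t=R/(\rho+\Lambda_t)$ satisfies the hypotheses of Proposition 3.2, and $\sum_t\eta_t\ge RG/2$. ∎

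### A.5. Proof of Proposition 4.1

Define

$$\Phi_t(W)=\max_{|q|\le1}\{q\cdot W-\mu_t|q|^2/2\}.$$

Its gradient is $1/\mu_t$-Lipschitz and equals $q_t$ at $W_{t-1}$. The definitions give

$$W_t=W_{t-1}+a_tx_t-\hat v_t,\qquad\mu_{t-1}-\mu_t\le\lambda_t-\frac{\mu_t}{2n}.$$

Use smoothness of $\Phi_t$, and then use $q_t$ as a trial point in $\Phi_{t-1}(W_{t-1})$. This yields

$$\Phi_t(W_t)-\Phi_{t-1}(W_{t-1})\le q_t\cdot(a_tx_t-\hat v_t)+\frac C{\mu_t}+\Big(\frac{\lambda_t}2-\frac{\mu_t}{4n}\Big)|q_t|^2 .$$

Put $q^0=\hat p-p$. By (2.3) and the curvature hypothesis,

$$\mathbb E\big[\ell_t(x_t)+(q^0+q_t)\cdot(a_tx_t-v_t)\mid\mathcal F_{t-1}\big]\le-\lambda_t|q^0+q_t|^2\le-\frac{\lambda_t}2|q_t|^2+\lambda_t\zeta^2 .$$

Also, $q_t\cdot(v_t-\hat v_t)\le\mu_t|q_t|^2/(4n)+n\zeta^2/\mu_t$.

Add these three inequalities and sum over $t>N$. All terms involving $q_t$ cancel. Since $\lambda_t\le C$ by (2.2) and $n\zeta^2\ge1$, we obtain

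$$\mathbb E\Big[\sum_t\ell_t(x_t)+\Phi_n(W_n)+q^0\cdot\sum_{t>N}(a_tx_t-v_t)\Big]\le\Phi_N(W_N)+Cn\zeta^2G(\lambda).$$

We have $|W_N|\le Cn\zeta$. The three boundary terms therefore satisfy

$$\Phi_n(W_n)\ge|W_n|-\frac\rho2,\qquad\Big|q^0\cdot\sum_{t>N}(a_tx_t-v_t)\Big|\le\frac12|W_n|+Cn\zeta^2,$$

$$\Phi_N(W_N)\le\frac{Cn^2\zeta^2}{\rho+\Lambda_N}\le C'n\zeta^2\sum_{t>N}\frac1{\rho+\Lambda_t}.$$

Thus $\mathbb E[\sum_t\ell_t(x_t)+\frac12|W_n|]\le Cn\zeta^2G(\lambda)$. Since $W_n=-b_n$, the result follows from (4.1). ∎

### A.6. Proof of Lemma 4.2

In this proof let $s=n-t$. Always $\Lambda_t\le s((g+s/n)^+)^k$. If $g\ge\varepsilon_n$, or if $s\ge4n\max\{|g|,\varepsilon_n\}$, then also

$$\Lambda_t\ge cs(g^++s/n)^k .$$

For $t/n\ge u'$, this follows by keeping the larger half of the summands. For $t/n<u'$, it follows from $\Lambda_t\ge cn$. The latter bound also shows that deleting the initial periods changes $G$ by $O(1)$. This does not affect its order, since $G\ge2$.

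**Case $g\le2\varepsilon_n$.** Put $\chi=\max\{|g|,\varepsilon_n\}$, so that $\Psi_{n,k}(g)\asymp\sqrt{n\chi}$. Taking $\rho=\sqrt{n\chi}$ gives

$$G\le C\sqrt{n\chi}+C\sum_{s\ge4n\chi}\frac{n^k}{s^{k+1}}\le C\sqrt{n\chi}+C\chi^{-k}\le C'\sqrt{n\chi}.$$

In the last $S=\lfloor n\chi\rfloor$ periods, $\Lambda_t=0$ if $g\le-\varepsilon_n$. Otherwise $\Lambda_t\le CS\varepsilon_n^k\le C\sqrt S$. Hence

$$G\ge\inf_{\rho>0}\Big\{\rho+\frac S{\rho+C\sqrt S}\Big\}\ge c\sqrt S .$$

**Case $g>2\varepsilon_n$.** Put $T=ng^{2k+1}\ge32$, so that $\Psi_{n,k}(g)\asymp g^{-k}\log T$. Taking $\rho=g^{-k}$ gives

$$G\le g^{-k}+\sum_{0\le s\le gn}\frac1{g^{-k}+csg^k}+C\sum_{s>gn}\frac{n^k}{s^{k+1}}\le Cg^{-k}\log T .$$

For the lower bound, write $\rho=xg^{-k}$ and keep only the terms with $s<n\min\{g,1\}$. For these, $\Lambda_t\le s(2g)^k$. The objective is then at least

$$g^{-k}\big(x+c\log(1+cT/x)\big).$$

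This is at least $c'g^{-k}\log T$, both when $x\ge\log T$ and when $x<\log T$. ∎

### A.7. Proof of Theorem 4.3

Let $\zeta_0=\sup_{z,u}|(\hat{\mathbb E}-\mathbb E)[a\mathbf 1\{a\cdot z<u\}]|$. Lemma A.1 gives $\mathbb E\zeta_0^4\le Cn^{-2}$.

The function $\hat F-F$ is $\zeta_0$-Lipschitz. The vector $\hat p$ is bounded, since $d\cdot\hat p\le\hat F(0)=\frac12$. By (2.4),

$$0\ge\hat F(\hat p)-\hat F(p)\ge c|\hat p-p|^2-\zeta_0|\hat p-p| .$$

So $|\hat p-p|\le C\zeta_0$. Because $a\cdot p$ has a bounded density, also $|\hat v_t-v_t|\le C\zeta_0$. Set $\zeta=C_3\zeta_0+n^{-1/2}$, with $C_3$ so large that $\zeta$ bounds both errors and also $\max_K|a\cdot(\hat p-p)|$.

Since $k\ge2$, we have $\mathbb P(\zeta>\varepsilon_n)\le Cn^{-2}\varepsilon_n^{-4}\le C/n$. This event contributes $O(1)$ to the loss.

On the complementary event, $h-2\varepsilon_n\le\hat h\le h$ and $|\hat u-\bar u|\le2\varepsilon_n$. Take $c_0\le\min\{\frac12,h_0\}$ small enough. Proposition 2.5(b) then gives $D_{u_t}(q)\ge\lambda_t|q|^2$ for $|q|\le2$. Conditionally on the sample, Proposition 4.1 and Lemma 4.2 bound the loss by $Cn\zeta^2\Psi_{n,k}(\hat h-1)$.

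A shift of its argument by at most $2\varepsilon_n$ changes $\Psi_{n,k}$ by at most a constant factor. Since $\mathbb E[n\zeta^2]\le C$, the theorem follows. ∎

### A.8. Proof of Theorem 4.4

**One period.** The function $D_{1-Y_t}$ is differentiable, with gradient

$$\tilde v_t-\mathbb E[a\mathbf 1\{a\cdot(p+q)<1-Y_t\}].$$

In a period that does not fail, (4.2) shows that the objective in Step 2 is coercive. Its minimizer gives $\mathbb E[a_tx_t\mid\mathcal F_{t-1}]=\tilde v_t-\delta_t$.

Let $\tilde\ell_t$ be defined like $\ell_t$, with $1-Y_t$ in place of $u_t$ throughout. By (2.3) and (4.2),

$$\mathbb E[\tilde\ell_t(x_t)\mid\mathcal F_{t-1}]=\delta_t\cdot q_t-D_{1-Y_t}(q_t)\le CY_t^{-\kappa}|\delta_t|^2.\tag{A.3}$$

In a failed period, $\tilde\ell_t(x_t)=0$.

If $Y_t=1-u_t$, then $\ell_t=\tilde\ell_t$. Otherwise, $\ell_t\le2\tilde\ell_t$ when $y(a_t)>2Y_t$, and $\ell_t\le2Y_t$ on the remaining event, which has probability at most $CY_t^\nu$. Thus

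$$\mathbb E\ell_t(x_t)\le2\mathbb E\tilde\ell_t(x_t)+CY_t^{\nu+1}\mathbf 1\{Y_t>1-u_t\}.\tag{A.4}$$

**Size of the safety margin.** Put $\varepsilon=(\log n/n)^{1/(2\nu+2\omega+1)}$. The inequality $Y_t>1-u_t$ implies $s\le Cn\varepsilon$ and $Y_t\le z_s$. Hence

$$|H|\le C\sum_{s\le Cn\varepsilon}z_s^\nu\le Cn\varepsilon^{\nu+1}.$$

In particular $H_t=o(1)$. Moreover, $H_t$ is nonzero only in periods where $Y_t\ge c$.

**Terminal inventory.** Up to a deterministic $O(1/n)$ term, $M_{t-1}$ is a sum of martingale differences. Their squared bounds sum to at most

$$C\Big(\frac n{S^2}+\sum_{j\ge s}j^{-2}\Big)\le\frac{C'}s,$$

where $C'$ does not depend on $C_0$. So $\mathbb E|M_{t-1}|^2\le C/s$.

For $s$ above a constant, $Y_t^{\nu+\omega}\ge\sqrt{C_0\log(s+1)/s}$. Azuma's inequality, applied coordinatewise with $C_0$ large, gives $\mathbb P(t\text{ fails})\le Cs^{-4}$. By Cauchy–Schwarz,

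$$\sum_t\mathbb E\big[|\delta_t|\mathbf 1\{t\text{ fails}\}\big]\le C .$$

For $t>t_0$ we have

$$a_tx_t=\tilde v_t+H_t-M_{t-1}+\xi_t+\delta_t\mathbf 1\{t\text{ fails}\}.$$

The recursion for $M$ gives $\sum_{t>t_0}M_{t-1}=SM_{t_0}+\sum_{t_0<t<n}\xi_t$. Summing over $t>t_0$ therefore yields

$$b_n=-\xi_n-\sum_t\delta_t\mathbf 1\{t\text{ fails}\}.$$

Hence $\mathbb E|b_n|\le C$.

**Total loss.** We have $z_s^{-\kappa}/s\le Cz_s^{\nu+1}$, because $2\nu+2\omega-\kappa=\nu+1$. Combining (4.1), (A.3) and (A.4),

$$\operatorname{Loss}\le C\Big(1+\sum_{s\le Cn\varepsilon}z_s^{\nu+1}+\sum_{n\varepsilon<s\le n}\frac{(n/s)^\kappa}s+n\varepsilon^{2\nu+2}\Big).$$

If $\kappa=0$, then $z_s^{\nu+1}=C_0\log(s+1)/s$, and the right side is $O(\log^2n)$. If $\kappa>0$, then $(\nu+1)/(2\nu+2\omega)<1$, and every term is at most

$$Cn\varepsilon^{\nu+2}=C\varepsilon^{-\kappa}\log n=Cn^\gamma(\log n)^{1-\gamma}.\qquad∎$$

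### A.9. Proof of the Second Part of Theorem 1.4

We first recall Shen's Algorithm 5. It updates at the times $t_i=\lfloor\delta^i\rfloor$, where $\delta\in(1,2]$. At time $t_i$ it replaces future prices by their least-squares linear forecast and future bundles by the sample mean $\bar A$. It then chooses $P\ge0$ minimizing

$$b_{t_i}\cdot P+\sum_{j=t_i}^n(r_j-a_j\cdot P)^+\tag{A.5}$$

on the completed data. Until the next update, it accepts an order only if $r_t>a_t\cdot P$.

At $z=0.735$, the last term of (5.1) is at most $1.4\cdot0.05\cdot\mathbb P(\bar a>4/3)<0.001$, since this probability is $1/72$. So (5.1) is less than $0.247$ there. For $d_0=1/4$, it follows that $z<0.735$.

Fix $t\in[0.740n,0.742n]$, and let $t_i<t$ be the latest update time. Then $t_i\ge t/2-1\ge n/3$. The error of the fitted line on $[0,n]$ is at most

$$C\Big(\frac1{t_i}\sum_{j\le t_i}e_j^2\Big)^{1/2},$$

whose second moment is $O(n)$. Hence the following hold with probability $1-o(1)$, uniformly in $t$ and $\delta$:

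- every forecast is within $o(n)$ of $\beta j$;
- $\bar A=(1,1)+o(1)$;
- $r_t/(\beta n)<0.743$.

This event is independent of $a_t$.

On this event, $(P_1+P_2)/(\beta n)\ge0.745$. Otherwise every forecast with $j\ge0.747n$ would exceed $\bar A\cdot P$. The right derivative of (A.5) in $P_1$ would then be at most $n/4-(0.253-o(1))n<0$, contradicting optimality.

With a fixed positive probability, $a_t\in[1,1.002]^2$. On the event above such an order is rejected, although

$$u_t-a_t\cdot p\ge0.740-1.002\cdot0.735>0.003 .$$

Thus $\mathbb E\ell_t(x_t)\ge c$ in $\Omega(n)$ periods. By (2.1) and Proposition 2.6, the regret is $\Omega(n^2)$. It is also $O(n^2)$, since $\sum_t\mathbb E|r_t|=O(n^2)$. ∎
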